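\documentclass[twoside,11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def \A {\mathcal{A}}
\def \B {\mathcal{B}}
\def \Z {\mathcal{Z}}
\def \MP {\mathcal{P}}
\def \MS {\mathcal{S}}
\def \MK {\mathcal{K}}
\def \E {\mathbb{E}}
\def \PP {\mathbb{P}}
\def \QQ {\mathbb{Q}}
\def \ind {\mathbb{I}}
\def \UU {\mathsf{U}}
\def \rest {\mathsf{rest}}
\def \probe {\mathsf{probe}}
\DeclareMathOperator{\DReg}{D-Regret}

\begin{document}

\title{Discounted Online Learning with Arbitrary Feedback:\\ Characterizing Uniform Regret Across All Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
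\maketitle

\begin{abstract}
With full information, a single algorithm can achieve nearly optimal $\lambda$-discounted regret for every discount factor $\lambda$. We determine what can be achieved when the feedback is partial. For every feedback model with $K$ decisions, and every regular target $R(n)\geq\sqrt n$ for the regret at window size $n=1/(1-\lambda)$, we show that the target can be met for all $\lambda$ simultaneously if and only if a one-round coefficient is bounded. The two directions match up to factors polylogarithmic in $K$ and the horizon $T$, with no other dependence on the model. The characterization yields an aggregation theorem. Whenever the learner observes its own loss, algorithms tuned to different discount factors can be replaced by one algorithm that, up to logarithmic factors, pays only their largest long-run regret per round. The optimal trade-offs among all discount factors then form a one-parameter family. This also holds when the feedback does not depend on the decision, but it fails by a polynomial factor in general. As applications, we find the optimal trade-offs for convex and Lipschitz bandits in fixed dimension $d$, where an unknown discount factor costs a factor of $\widetilde\Theta(T^{1/6})$ and $\widetilde\Theta(T^{1/((d+2)(d+3))})$, respectively.
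\end{abstract}

\section{Introduction}
Many problems of online learning share the following protocol. In round $t\in[T]$, the learner selects a decision $a_t\in\A$ while the environment selects an outcome $z_t\in\Z$. The learner incurs the loss $\ell(a_t,z_t)$ and receives a signal whose law depends on both. In online convex optimization (OCO), the outcome is a convex function and the signal reveals it. In bandit problems the signal is only the incurred loss, and in partial monitoring even that may be hidden. When the environment changes over time, a natural performance measure is the $\lambda$-discounted regret \citep{CL06,FH08}:
\begin{equation}\label{eqn:dreg}
\DReg(t,\lambda)=\sum_{s=1}^t\lambda^{t-s}\ell(a_s,z_s)-\min_{u\in\A}\sum_{s=1}^t\lambda^{t-s}\ell(u,z_s),
\end{equation}
which evaluates the learner on a window of about $n=1/(1-\lambda)$ recent rounds.

The right window is rarely known. \citet{YYZ25} showed that in OCO it does not have to be: smoothed online gradient descent (SOGD) has discounted regret $O(\sqrt{n\log T})$ for a whole continuous interval of discount factors. Their key observation is that experts working under different discount factors can be aggregated, provided that this is done in descending order of the factors. \citet{YYZ26} later derived the same rate from strongly adaptive regret. Both arguments use feedback that is rich enough to train and evaluate many experts in every round.

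With less feedback the picture is incomplete. For the closely related interval regret, the $\widetilde O(\sqrt n)$ rate is impossible in multi-armed bandits \citep{DGS15}, and becomes possible with one extra observation per round \citep{Lu24}. These results concern particular targets in particular models. We ask the general question: \emph{for a given feedback model, which regret bounds can hold for all discount factors at once, and when can learners tuned to different discount factors be aggregated?}

\subsection{Technical Challenge}
Under partial feedback, experts cannot simply be run side by side. A learner with a short window must keep exploring in order to notice changes, and this exploration is also charged to every longer window. When losses are not observed, the conflict can run in the other direction as well, because a decision that gathers information cheaply for a long window may be dangerous for a short one. The discount factors therefore have to be treated jointly.

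The general theory of learning from partial feedback deals with one horizon at a time, and its lower bounds have two further limitations. Those based on the decision-estimation coefficient assume that the learner observes its loss \citep{FKQR21,FRSS22,FGH23}. Without that assumption, \citet{Lat22} determines the exponent of the static regret for a fixed game. We need a lower bound that couples all windows, does not need observed losses, and has no constants depending on the game.

\subsection{Our Solution and Contributions}
Suppose that outcomes have followed a law $p$ for a long time, and that the learner samples its decisions from a distribution $\pi$. A change to another law $q$ goes unnoticed for about $1/H$ rounds, where $H$ is the squared Hellinger distance between the resulting signals. We prove that controlling the regret caused by such changes, with \emph{one distribution $\pi$ for all windows}, is both necessary and sufficient.
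\begin{itemize}
\item \textbf{Characterization.} We define a one-round coefficient $\UU(R)$ for every game and every regular target $R$. One algorithm achieves $O((1+\UU(R))\log(KT))\cdot R(n)$ for all discount factors, and any algorithm that achieves $R(n)$ forces $\UU(R)=O(\log^2T)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item \textbf{Shape of the trade-off.} If the learner observes its loss, or if the signal does not depend on the decision, the optimal trade-offs form an explicit family with a single parameter, the long-run regret per round (Theorem~\ref{thm:frontier}). In general this is false (Theorem~\ref{thm:counter}).
\item \textbf{Aggregation.} With observed losses, suppose that each window $n$ has its own tuned learner, with expected discounted regret $R(n)$ and expected static regret $\gamma T$. Then one learner achieves $\widetilde O(R(n)+\gamma n)$ for all windows, with high probability against adaptive environments (Theorem~\ref{thm:agg}). Similarly, a polynomial static regret bound for i.i.d.\ outcomes yields a uniform discounted bound (Theorem~\ref{thm:static}). For convex and Lipschitz bandits, the resulting trade-off is optimal (Corollary~\ref{cor:bandit}).
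\end{itemize}

\paragraph{Clarification} Our coefficient is a multi-scale form of the decision-estimation coefficient of \citet{FKQR21}. Our algorithm combines exploration by optimization \citep{LS20,LG21,FRSS22} with Fixed-Share \citep{HW98}. The new ingredients are the joint treatment of all windows, the matching lower bound for arbitrary feedback, and the structural results. These results are information-theoretic. The algorithm solves a convex program in each round, and it handles a $d$-dimensional domain through a grid with $\log K=O(d\log T)$. With full information, SOGD remains faster and is free of the dimension.

\paragraph{Organization} Section~\ref{sec:pre} describes the model and earlier work. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:ana}. Section~\ref{sec:con} closes with open questions.

\section{Preliminaries and Related Works}\label{sec:pre}
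We fix the model and notation, and then review the two lines of research that we build on.

\subsection{Preliminaries}
A \emph{game} consists of a set $\A$ of $K$ decisions, an arbitrary set $\Z$ of outcomes, a loss $\ell:\A\times\Z\to[0,1]$, and a law $z^a$ on a finite alphabet $\Sigma$ for each pair $(a,z)$. The game and the horizon $T\geq8$ are known. In round $t$, the learner draws $a_t$ from a distribution that depends on its past decisions and signals. Simultaneously, the environment chooses $z_t$, possibly using the entire past. The learner then observes $\sigma_t\sim z_t^{a_t}$. None of our bounds depends on the size of $\Z$ or $\Sigma$. Unless stated otherwise, $O(\cdot)$ hides universal constants, and $\widetilde O(\cdot)$ also hides powers of $\log(KT)$.

We consider all $\lambda\in[0,1-1/T]$, that is, all windows $n\in[1,T]$, with the convention $0^0=1$. Let $\MS$ be the set of powers of two in $[1,T]$, and let $N=|\MS|=O(\log T)$.

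\begin{defn}
A \emph{profile} is a function $R$ on $[1,T]$ such that $R(n)\geq\sqrt n$, $R(n)$ is nondecreasing, and $R(n)/n$ is nonincreasing. It is \emph{attainable} if some learner ensures against every environment that, with probability at least $1/2$,
\[
\DReg(t,1-1/n)\leq R(n)\quad\text{for all } t\in[T]\text{ and } n\in[1,T].
\]
\end{defn}

Let $\MP$ be the set of finitely supported distributions on $\Z$. A \emph{design} is a distribution $\pi$ on $\A$. We extend $\ell(\pi,p)$ and the signal law $p^a$ linearly to designs and to $p\in\MP$, and write
\[
\ell^*(p)=\min_{a}\ell(a,p),\qquad \Delta_p(\pi)=\ell(\pi,p)-\ell^*(p).
\]
Information is measured by the squared Hellinger distance
\[
H_a(p,q)=1-\sum_{\sigma}\sqrt{p^a(\sigma)q^a(\sigma)},\qquad H_\pi(p,q)=\sum_a\pi(a)H_a(p,q).
\]
We use its standard properties. It is convex, its square root satisfies the triangle inequality, it does not increase when the signal is processed, and the total variation distance is at most $\sqrt{2H_a}$. We also use
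\begin{equation}\label{eqn:amgm}
\sqrt{2h}\leq2\sqrt h\leq\sqrt n\,(1/n+h)\quad\text{for all }h\geq0.
\end{equation}

The characterization holds for all games. The structural results need one of two assumptions.
\begin{ass}[Observed loss]\label{ass:loss}
There are functions $\psi_a:\Sigma\to[0,1]$ such that $\ell(a,z)=\E_{\sigma\sim z^a}[\psi_a(\sigma)]$ for all $a$ and $z$.
\end{ass}
\begin{ass}[Passive feedback]\label{ass:passive}
The law $z^a$ does not depend on $a$.
\end{ass}
Assumption~\ref{ass:loss} covers bandits with arbitrary structure and side observations. Assumption~\ref{ass:passive} covers outcomes that are seen through a fixed noisy or private channel. Let $\Gamma(p,q)=\ell^*(p)-\ell^*(q)$. Under Assumption~\ref{ass:loss}, the total variation bound and Jensen's inequality give
\begin{equation}\label{eqn:observed}
\big|\Delta_q(\pi)-\Delta_p(\pi)-\Gamma(p,q)\big|=\big|\ell(\pi,q)-\ell(\pi,p)\big|\leq\sqrt{2H_\pi(p,q)}.
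\end{equation}

\subsection{Discounted and Adaptive Regret}
Uniformity over discount factors goes back to \citet{KP10} for prediction with expert advice. \citet{YYZ25} established it for OCO, answering a question of \citet{ZBY24}. Discounted regret against a fixed comparator is a mixture of interval regrets \citep{CGLS12,YYZ26}, a fact that we use in the upper bound.

The bandit lower bound of \citet{DGS15} hides a change in an interval where the learner does not explore, and our lower bounds descend from this idea. \citet{Liu25} obtain interval regret bounds for convex bandits from exploration by optimization, tuned to one given interval length. Pareto frontiers for other unknown parameters were studied by \citet{Had19} and \citet{MZ21}. \citet{WL21} schedule stationary algorithms at random on many time scales in order to control dynamic regret, which is close in spirit to Theorem~\ref{thm:static}.

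\subsection{Decision-Estimation Coefficient}
In our notation, and up to normalization, the decision-estimation coefficient of \citet{FKQR21} is
\begin{equation}\label{eqn:dec}
\mathsf{dec}_\beta=\sup_{p\in\MP}\min_\pi\sup_{q\in\MP}\big\{\Delta_q(\pi)-\beta H_\pi(p,q)\big\}.
\end{equation}
\citet{FRSS22} prove that it controls adversarial static regret with high probability, and relate it to the information ratio \citep{LG21}. \citet{XZ23} develop a related Bayesian design principle. For stochastic problems, sharper lower bounds were obtained through stopping rules \citep{FGH23,GR23} and quantiles \citep{Chen24}. We use versions of both devices. In (\ref{eqn:dec}) the design may depend on the scale $\beta$, and this is the freedom that a learner loses when the discount factor is unknown.

\section{Main Results}\label{sec:main}
We first characterize the attainable profiles. We then describe their structure and give applications.

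\subsection{Characterization of Attainable Profiles}
For a profile $R$, define the \emph{uniform decision-estimation coefficient}
\begin{equation}\label{eqn:U}
\UU(R)=\sup_{p\in\MP}\ \min_{\pi}\ \sup_{q\in\MP,\ n\in[1,T]}\ \frac{\Delta_q(\pi)}{R(n)\big(1/n+H_\pi(p,q)\big)}.
\end{equation}
It is at most $\sqrt T$, and the minimum is attained by lower semicontinuity. Note that $\UU(cR)=\UU(R)/c$.

Algorithm~\ref{alg:main} takes $R$ and a positive number $U\geq\UU(R)$. It maintains a distribution $\mu$ over the pairs $j=(u,m)\in J=\A\times\MS$ of a comparator and a window. In each round it selects one design $\pi$, together with a function $v_j$ for each pair, from the convex set
\[
\MK(\mu)=\Big\{(\pi,v):\ v_j(a,\sigma)\geq\frac{\pi(a)}T,\ \ \sum_{j'}\mu(j')v_{j'}(a,\sigma)\leq\Big(1+\frac1T\Big)\pi(a)\ \text{ for all }j,a,\sigma\Big\}.
\]
The ratio $v_j(a,\sigma)/\pi(a)$ acts as a likelihood ratio in favor of $j$. It must tend to be large whenever the regret against $u$ exceeds the allowance for window $m$. Precisely, we require for all $j=(u,m)$ and $z\in\Z$ that
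\begin{equation}\label{eqn:psi}
\Psi_{j,z}(\pi,v):=\frac{\ell(\pi,z)-\ell(u,z)}{UR(m)}-\frac1m+\sum_{a:\pi(a)>0}\sum_\sigma z^a(\sigma)\frac{\pi(a)^{3/2}}{\sqrt{v_j(a,\sigma)}}-1\leq0.
\end{equation}

\begin{algorithm}[t]
\caption{Multi-Scale Exploration by Optimization}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A profile $R$ and a positive number $U\geq\UU(R)$
\STATE Let $\mu_1$ be uniform on $J$
\FOR{$t=1,\ldots,T$}
\STATE Find $(\pi_t,v_t)\in\MK(\mu_t)$ that satisfies (\ref{eqn:psi}) for all $j$ and $z$
\STATE Play $a_t\sim\pi_t$, observe $\sigma_t$, and set $g_{t,j}=v_{t,j}(a_t,\sigma_t)/\pi_t(a_t)$
\STATE Set $\mu_{t+1}(j)\propto\mu_t(j)g_{t,j}+1/(T|J|)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $\delta\in(0,1)$ and $L=5\log(KT/\delta)$. In every game, Algorithm~\ref{alg:main} is well defined. Against every environment, with probability at least $1-\delta$,
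\[
\DReg(t,1-1/n)\leq3UL\,R\big(\max\{1,n/L\}\big)+\sqrt{nL}\leq(3U+1)L\,R(n)
\]
for all $t\in[T]$ and $n\in[1,T]$.
\end{thm}

\begin{thm}\label{thm:lower}
In every game, every attainable profile $R$ satisfies $\UU(R)=O(\log^2T)$.
\end{thm}

\paragraph{Remark:} Together, the theorems show that the least factor $P\geq1$ for which $PR$ is attainable equals $1+\UU(R)$ up to polylogarithmic factors. The lower bound uses outcomes whose law changes only once, at a stopping time. The same coefficient characterizes strongly adaptive regret, where $R(n)$ bounds the regret on every interval of length $n$. In that case the proof of Theorem~\ref{thm:lower} gives $\UU(R)=O(1)$.

\paragraph{Remark:} If the signal is the outcome, the best response to $p$ satisfies $\Delta_q(\pi)\leq2\sqrt{2H_\pi(p,q)}$. Hence $\UU(\sqrt n)\leq\sqrt2$ by (\ref{eqn:amgm}), and Theorem~\ref{thm:upper} gives $O(\sqrt{n\log(KT)})$, the finite counterpart of the bound of \citet{YYZ25}. In a bandit problem with one free extra observation, playing the best response and observing a uniformly random arm gives $\Delta_q(\pi)\leq2\sqrt{2kH_\pi(p,q)}$ for $k$ arms. This recovers the $\widetilde O(\sqrt{kn})$ rate of \citet{Lu24}.

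\subsection{Aggregation Across Discount Factors}
A profile imposes about $\log T$ constraints, and in principle any subset of them could be in conflict. The simplest conflict is between one window $n$ and the long run. For $\gamma>0$, define
\begin{equation}\label{eqn:F}
F_\gamma(n)=\sup_{p\in\MP}\ \min_{\pi:\,\Delta_p(\pi)\leq\gamma}\ \sup_{q\in\MP}\ \frac{\Delta_q(\pi)}{1/n+H_\pi(p,q)},\qquad R_\gamma(n)=\sqrt n+\gamma n+F_\gamma(n).
\end{equation}
Here the design is tuned to $n$, and its regret per round must be at most $\gamma$ while nothing changes. The function $R_\gamma$ is a profile, because the ratio in (\ref{eqn:F}) has both monotonicity properties.

\begin{thm}\label{thm:frontier}
\textup{(a)} In every game, if $\UU(R)\leq U$ for some $U>0$ and $\gamma=UR(T)/T$, then $R_\gamma\leq(1+2U)R$. \textup{(b)} Under Assumption~\ref{ass:loss} or Assumption~\ref{ass:passive}, $\UU(R_\gamma)=O(\log T)$ for every $\gamma>0$.
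\end{thm}

\paragraph{Remark:} Under either assumption, and up to polylogarithmic factors, every $R_\gamma$ is attainable and every attainable profile lies above some $R_\gamma$. Thus, once the long-run rate is fixed, one learner is optimal for all discount factors. In particular, two attainable profiles with the same value at $T$ lie above the same $R_\gamma$, so their pointwise minimum is attainable up to polylogarithmic factors.

With observed losses, much weaker guarantees can be aggregated.

\begin{thm}\label{thm:agg}
Suppose Assumption~\ref{ass:loss} holds. Let $R$ be a profile and $\gamma>0$. Suppose that for each $m\in\MS$ there is a learner $\B_m$ with the following properties.
\begin{itemize}
\item[\textup{(i)}] On i.i.d.\ outcomes from any $p\in\MP$, it has $\E\sum_{t=1}^T\Delta_p(a_t)\leq\gamma T$.
\item[\textup{(ii)}] On independent outcomes whose law changes at most once, at a deterministic time, it has $\E[\DReg(t,1-1/m)]\leq R(m)$ for every $t\in[T]$.
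\end{itemize}
Then the profile $R'(n)=R(n)+\gamma n$ satisfies $\UU(R')=O(\log^2T)$. Hence Algorithm~\ref{alg:main} achieves $\widetilde O(R(n)+\gamma n)$ for all discount factors simultaneously.
\end{thm}

\paragraph{Remark:} Theorem~\ref{thm:agg} carries the aggregation principle of \citet{YYZ25} over to bandit feedback of any kind. We may also take all $\B_m$ to be one learner whose expected discounted regret is bounded by $R$. Then (i) holds with $\gamma=eR(T)/T$, since the weights for $n=T$ are at least $1/e$. Therefore, with observed losses, expected regret against oblivious environments admits the same profiles as high-probability regret against adaptive ones, up to polylogarithmic factors.

Without either assumption, aggregation can be impossible even for learners with the same long-run rate. The coefficient (\ref{eqn:U}) therefore cannot be reduced to (\ref{eqn:F}) in general.

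\begin{thm}\label{thm:counter}
For infinitely many $T$, there are a game with $K=\sqrt T+2$ decisions and profiles $R_1,R_2$ such that $R_1(T)=R_2(T)$ and $\UU(R_1),\UU(R_2)=O(1)$, but $\UU(\min\{R_1,R_2\})=\Omega(T^{1/20})$.
\end{thm}

\subsection{From Static Regret to Uniform Discounted Regret}
The next result needs only a guarantee for stationary environments.

\begin{thm}\label{thm:static}
Suppose Assumption~\ref{ass:loss} holds, and let $A\geq1$ and $\alpha\in[1/2,1)$. Suppose that for every integer $k\leq T$, some learner has $\E\sum_{t=1}^k\Delta_q(a_t)\leq Ak^\alpha$ on i.i.d.\ outcomes from every $q\in\MP$. Then, for every $\gamma>0$,
\begin{equation}\label{eqn:static}
R(n)=\gamma n+A^{1/\alpha}\,n\,(\gamma n)^{-(1-\alpha)/\alpha}
\end{equation}
is a profile with $\UU(R)=O(\log T)$.
\end{thm}

We apply this to two problems on $[0,1]^d$. In the \emph{Lipschitz bandit}, the outcomes are all functions $f:[0,1]^d\to[0,1]$ that are $1$-Lipschitz for $\|\cdot\|_\infty$. In the \emph{convex bandit}, they are also convex. In both, the decision $w$ has loss $f(w)$, and the signal is a Bernoulli variable with mean $f(w)$. We take $\A$ to be the grid of mesh $T^{-2}$. Rounding a decision to this grid changes its loss and its signal law by at most $T^{-2}$, so it changes expected regrets by $O(1)$.

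\begin{cor}\label{cor:bandit}
Fix $d$. Let $\kappa=1$ for the convex bandit and $\kappa=1/(d+1)$ for the Lipschitz bandit. Up to factors that depend on $d$ and are polylogarithmic in $T$, every profile
\begin{equation}\label{eqn:bandit}
\gamma n+n\min\{1,(\gamma n)^{-\kappa}\},\qquad\gamma>0,
\end{equation}
is attainable, and every attainable profile lies above one of them. In particular, the least $P$ for which $Pn^{1/(1+\kappa)}$ is attainable is $\widetilde\Theta(T^{1/6})$ for the convex bandit and $\widetilde\Theta(T^{1/((d+2)(d+3))})$ for the Lipschitz bandit.
\end{cor}

\paragraph{Remark:} A learner that knows $n$ can choose $\gamma$ to obtain the usual rate $n^{1/(1+\kappa)}$, which is $\sqrt n$ or $n^{(d+1)/(d+2)}$. The factor $P$ is thus the price of an unknown discount factor, to be compared with $O(\sqrt{\log T})$ under full information. By Theorem~\ref{thm:agg}, the lower bounds also hold for expected regret against oblivious environments.

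\section{Analysis}\label{sec:ana}
We prove the results in the order in which they were stated. Three lemmas are introduced where they are first needed and proved at the end.

\subsection{Proof of Theorem~\ref{thm:upper}}
The algorithm is well defined by the following lemma.
\begin{lem}\label{lem:feasible}
If $\mu$ has full support, then some $(\pi,v)\in\MK(\mu)$ satisfies (\ref{eqn:psi}) for all $j$ and $z$.
\end{lem}

By the definition of $\MK(\mu_t)$, the normalizing constant in Line~5 is at most $1+2/T\leq2$. Hence $\mu_t(j)\geq1/(2T|J|)$ and $\mu_{t+1}(j)\geq\mu_t(j)g_{t,j}/(1+2/T)$. Since $|J|\leq KT$, every interval $I\subseteq[T]$ satisfies
\begin{equation}\label{eqn:prod}
\prod_{t\in I}g_{t,j}\leq2e^2KT^2.
\end{equation}
For $j=(u,m)$, let
\[
c_{t,j}=\frac{\ell(\pi_t,z_t)-\ell(u,z_t)}{UR(m)}-\frac1m.
\]
Given the past and $z_t$, condition (\ref{eqn:psi}) says that $g_{t,j}^{-1/2}$ has mean at most $1-c_{t,j}\leq e^{-c_{t,j}}$. Thus $\prod_{t\in I}e^{c_{t,j}}g_{t,j}^{-1/2}$ has mean at most $1$. There are at most $KT^3$ pairs $(I,j)$. By Markov's inequality, a union bound and (\ref{eqn:prod}), with probability at least $1-\delta/2$ all of them satisfy
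\[
\sum_{t\in I}c_{t,j}\leq\log\frac{2KT^3}\delta+\frac12\log(2e^2KT^2)\leq L,
\]
where we used $2\sqrt2e\leq8\leq T$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/2$ we also have $\sum_{t\in I}(\ell(a_t,z_t)-\ell(\pi_t,z_t))\leq\sqrt{|I|L}$ for all $I$. On both events,
\begin{equation}\label{eqn:interval}
\sum_{t\in I}\big(\ell(a_t,z_t)-\ell(u,z_t)\big)\leq UR(m)\Big(L+\frac{|I|}m\Big)+\sqrt{|I|L}\quad\text{for all }I,\ u\in\A,\ m\in\MS.
\end{equation}

Now fix $t$ and $\lambda=1-1/n$. Let $X\in[t]$ be an auxiliary random variable with $\Pr(X>k)=\lambda^k$ for $0\leq k<t$, so that $\E X\leq n$. The discounted regret against $u$ is the expectation over $X$ of the regret on $[t-X+1,t]$. By (\ref{eqn:interval}) and Jensen's inequality, it is at most $UR(m)(L+n/m)+\sqrt{nL}$. We choose the largest $m\in\MS$ with $m\leq\max\{1,n/L\}$. Then $n/m\leq2L$, and the theorem follows.

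\subsection{Proof of Theorem~\ref{thm:lower}}
Fix a learner that attains $R$. Let $\varepsilon=1/200$ and $\theta=\varepsilon/40$, and suppose that $\UU(R)>M$ for some $M\geq1/\theta$. We show that $M=O(\log^2T)$.

\paragraph{Step 1: a certificate.} By (\ref{eqn:U}), there is a $p$ such that every design $\pi$ satisfies $\Delta_q(\pi)/(MR(n))>1/n+H_\pi(p,q)$ for some $(q,n)$. These inequalities define an open cover of the simplex, so finitely many pairs $(q_i,n_i)$ suffice. Let
\[
x_i(a)=\frac{\Delta_{q_i}(a)}{MR(n_i)}\in[0,\theta],\qquad y_i(a)=\frac1{n_i}+H_a(p,q_i)\geq\frac1T.
\]
By the minimax theorem, there is a probability vector $(\omega_i)$ such that
\begin{equation}\label{eqn:cert}
\sum_i\omega_ix_i(a)\geq\sum_i\omega_iy_i(a)\quad\text{for every }a\in\A.
\end{equation}

\paragraph{Step 2: a time at which the learner is vulnerable.} Let $\PP$ be the law of the play on i.i.d.\ outcomes from $p$. The \emph{$i$-episode} started in round $s$ ends in the first round $r\geq s$ in which $\sum_{t=s}^rx_i(a_t)\geq\theta$, or $\sum_{t=s}^ry_i(a_t)>\varepsilon$, or $r=T$. We call it \emph{harmful} if its sum of $x_i$ is at least $\theta$ and its sum of $y_i$ is at most $\varepsilon$. In every episode, the sum of $x_i$ is at most $2\theta$.

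Let $\tau$ be the first round $s$ with the following property: for some $i$, the $i$-episode started in round $s$ is harmful with $\PP$-probability at least $0.9$, conditionally on the decisions and signals before round $s$. Set $\tau=T+1$ if there is no such round. We claim that
\begin{equation}\label{eqn:tau}
\PP(\tau\leq T)\geq1-\varepsilon.
\end{equation}

For each $i$, cut $[T]$ into consecutive $i$-episodes. Let $C_i$ count those that start before $\tau$, and let $C_i'$ count those among them that are not harmful. Whether an episode starts in a round $s<\tau$ is determined by the history before $s$. The definition of $\tau$ therefore gives $\E C_i\leq10\,\E C_i'$. Except for the last one, each of the $C_i$ episodes lies in $[1,\tau-1]$ and ends before $T$. If such an episode is not harmful, its sum of $y_i$ exceeds $\varepsilon$. Hence
\[
\E\sum_{t<\tau}x_i(a_t)\leq2\theta\,\E C_i\leq20\theta\,\E C_i'\leq20\theta\Big(1+\frac1\varepsilon\E\sum_{t<\tau}y_i(a_t)\Big).
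\]
Put $Y=\sum_i\omega_i\E\sum_{t<\tau}y_i(a_t)$. Averaging over $i$ and using (\ref{eqn:cert}) gives $Y\leq\varepsilon/2+Y/2$, so $Y\leq\varepsilon$. On the event $\tau=T+1$, we have $\sum_{t<\tau}y_i(a_t)\geq1$ for every $i$. This proves (\ref{eqn:tau}).

\paragraph{Step 3: the change goes unnoticed.} Consider the environment that samples from $p$ before round $\tau$ and from $q_i$ from then on, where $i$ is the first index that triggers $\tau$. We use the following change of measure.

\begin{lem}\label{lem:change}
Starting from a fixed history, run a learner for finitely many rounds on i.i.d.\ outcomes from $p$ or from $q$. Let $\PP$ and $\QQ$ be the laws of its decisions and signals. Truncate the record just after the first decision that makes $\sum_tH_{a_t}(p,q)$ exceed $1/200$, before its signal is seen. Every event $E$ determined by the truncated record satisfies $\PP(E)\leq\QQ(E)+0.1$. Every event $E$ determined by the full record satisfies
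\begin{equation}\label{eqn:change}
\PP(E)\leq\QQ(E)+0.1+200\,\E_{\PP}\sum_tH_{a_t}(p,q).
\end{equation}
\end{lem}

From now on, condition on the past at time $\tau\leq T$. Harmfulness is determined by the truncated record, because $H_a(p,q_i)\leq y_i(a)$. So in the new environment, the $i$-episode started at $\tau$ is harmful with probability at least $0.8$. A harmful episode has length at most $\varepsilon n_i$. Let $m=\min\{\lfloor n_i\rfloor,T-\tau+1\}$ and $d_k=\Delta_{q_i}(a_{\tau+k-1})\geq0$. With probability at least $0.8$,
\begin{equation}\label{eqn:harm}
\sum_{k=1}^md_k\geq\theta MR(n_i).
\end{equation}

\paragraph{Step 4: passing to discounted regret.} Let $u$ be optimal for $q_i$. The regret against $u$ before time $\tau$ may be negative, so we use windows that are short enough to forget it. Starting from $k_0=0$, split $[m]$ into blocks $(k_{j-1},k_j]$ of length
\[
b_j=\min\big\{m-k_{j-1},\ \max\{1,\lfloor k_{j-1}/\log T\rfloor\}\big\}.
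\]
We have $k_1=1$, and $k_j\geq(1+1/(2\log T))k_{j-1}$ for every block but the last. Hence the number of blocks is $B\leq5\log^2T$.

Let $\lambda_j=1-1/b_j$, and consider the $\lambda_j$-discounted regret at the end of block $j$. The rounds of this block have weight at least $1/e$. The rounds before $\tau$ have total weight at most $b_j\lambda_j^{k_j}\leq1$, because either $\lambda_j=0$ or $k_j/b_j\geq\log T$. Therefore
\begin{equation}\label{eqn:block}
\DReg(\tau+k_j-1,\lambda_j)\geq\frac1e\sum_{k=k_{j-1}+1}^{k_j}d_k-1-|\xi_j|,\qquad\xi_j=\sum_{k=1}^{k_j}\lambda_j^{k_j-k}(r_k-d_k),
\end{equation}
where $r_k\in[-1,1]$ is the realized regret against $u$ in round $\tau+k-1$. The terms $r_k-d_k$ are martingale differences of variance at most $1$, so $\E|\xi_j|\leq\sqrt{b_j}\leq R(n_i)$. Thus $\sum_j|\xi_j|\leq10BR(n_i)$ with probability at least $0.9$.

With probability at least $0.995\cdot0.7>1/2$, we have $\tau\leq T$, (\ref{eqn:harm}) and this last bound. So on some realization they hold together with the guarantee of the learner. On that realization, we sum (\ref{eqn:block}) over the blocks and use $1\leq R(b_j)\leq R(n_i)$ to obtain
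\[
\theta MR(n_i)\leq12eBR(n_i).
\]
Hence $M=O(\log^2T)$, as claimed. If the guarantee is on interval regret, we instead apply it once to the $m$ rounds starting at $\tau$. The same argument with $B=1$ then gives $M=O(1)$.

\subsection{Proof of Theorem~\ref{thm:frontier}}
For part (a), fix $p$ and let $\pi$ attain the minimum in (\ref{eqn:U}). Taking $q=p$ and $n=T$ shows that $\Delta_p(\pi)\leq\gamma$. So $\pi$ is feasible in (\ref{eqn:F}), and $F_\gamma\leq UR$. Moreover, $\gamma n\leq UR(n)$ and $\sqrt n\leq R(n)$. Adding the three bounds proves (a).

\paragraph{Part (b) with observed losses.} In this case, designs for different windows can be averaged.
\begin{lem}\label{lem:average}
Suppose Assumption~\ref{ass:loss} holds. Let $B,C\geq1$, and let $R$ be a profile with $R(n)\geq\gamma n$. Suppose that for every $p$ and every $m\in\MS$ there is a design $\pi_m$ with $\Delta_p(\pi_m)\leq\gamma$ such that, for all $q$,
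\[
H_{\pi_m}(p,q)\leq\frac1{Bm}\quad\Longrightarrow\quad\Gamma(p,q)\leq\frac{CR(m)}m.
\]
Then $\UU(R)\leq2+2BCN$.
\end{lem}
Let $\pi_m$ attain the minimum in (\ref{eqn:F}) for $n=m$. If $H_{\pi_m}(p,q)\leq1/m$, then (\ref{eqn:observed}) gives
\[
\Gamma(p,q)\leq\Delta_q(\pi_m)+\sqrt{2/m}\leq\frac{2F_\gamma(m)}m+\sqrt{2/m}\leq\frac{2R_\gamma(m)}m.
\]
So Lemma~\ref{lem:average} applies with $B=1$ and $C=2$.

\paragraph{Part (b) with passive feedback.} Inequality (\ref{eqn:observed}) is no longer available. Instead, we pass to the dual problem and add the windows in descending order, the order used by \citet{KP10} and \citet{YYZ25} for their experts.

Write $H$ for the common value of $H_a$, and fix $p$. Take finitely many pairs $(q_i,m_i)\in\MP\times\MS$ and a probability vector $(\omega_i)$, and put
\[
\Lambda=\sum_i\omega_iR_\gamma(m_i)\Big(\frac1{m_i}+H(p,q_i)\Big)\geq\gamma.
\]
We claim that
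\begin{equation}\label{eqn:dual}
\min_a\sum_i\omega_i\Delta_{q_i}(a)\leq(4N+2)\Lambda.
\end{equation}
Let $m^{(1)}>\cdots>m^{(N)}$ be the elements of $\MS$. Let $G_k=\{i:m_i=m^{(k)}\}$ and $G_{\leq k}=G_1\cup\cdots\cup G_k$. For $0\leq k\leq N$, define $W_k=1+\sum_{i\in G_{\leq k}}\omega_i\in[1,2]$ and
\[
p_k=\frac1{W_k}\Big(p+\sum_{i\in G_{\leq k}}\omega_iq_i\Big),\qquad\Phi_k=\min_a\Big[\Delta_p(a)+\sum_{i\in G_{\leq k}}\omega_i\Delta_{q_i}(a)\Big].
\]
The bracket is $W_k\ell(a,p_k)$ plus a constant, so it equals $\Phi_k+W_k\Delta_{p_k}(a)$. We bound $\Phi_k$ by drawing $a$ from the design that attains the minimum in (\ref{eqn:F}) for the law $p_{k-1}$ and the window $m^{(k)}$. Since $H(p_{k-1},q_i)\leq2H(p,q_i)+2H(p,p_{k-1})$, this gives
\[
\Phi_k\leq\Phi_{k-1}+2\gamma+2\sum_{i\in G_k}\omega_iR_\gamma(m_i)\Big(\frac1{m_i}+H(p,q_i)\Big)+2R_\gamma(m^{(k)})H(p,p_{k-1}).
\]
The earlier windows are longer and $R_\gamma$ is nondecreasing. Hence the convexity of $H$ yields
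\[
R_\gamma(m^{(k)})H(p,p_{k-1})\leq\sum_{i\in G_{\leq k-1}}\omega_iR_\gamma(m_i)H(p,q_i)\leq\Lambda.
\]
Summing from $\Phi_0=0$, we get $\Phi_N\leq2N\gamma+2\Lambda+2N\Lambda$. Since $\Delta_p\geq0$, this proves (\ref{eqn:dual}).

By (\ref{eqn:dual}) and the minimax theorem, any finitely many of the constraints
\[
\Delta_q(\pi)\leq(4N+2)R_\gamma(m)\big(1/m+H(p,q)\big),\qquad(q,m)\in\MP\times\MS,
\]
have a common solution $\pi$. By compactness, so do all of them. For a general $n$, we use the element $m\in\MS$ with $n/2<m\leq n$, and obtain $\UU(R_\gamma)\leq8N+4$.

\subsection{Proof of Theorem~\ref{thm:agg}}
We verify the condition of Lemma~\ref{lem:average} with $B=2000(l+1)$, where $l=\lceil\log T\rceil$. Fix $p$ and $m$. Let $\PP$ be the law of the play of $\B_m$ on i.i.d.\ outcomes from $p$, and let $\pi_m(a)=\frac1T\sum_t\PP(a_t=a)$. By (i), $\Delta_p(\pi_m)\leq\gamma$. Suppose that $h=H_{\pi_m}(p,q)\leq1/(Bm)$, and define
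\[
D=\{a:\Delta_q(a)>40eR(m)/m\}.
\]

Split $[T]$ into at most $2T/m$ consecutive blocks of length $m$, the last one possibly shorter. For a block $I$, let $\QQ_I$ be the law of the play when the outcomes switch from $p$ to $q$ in round $s_I=\max\{1,\min I-ml\}$. We apply (ii) at the end of $I$, against an optimal decision for $q$. The rounds in $I$ have weight at least $1/e$. The rounds before $s_I$ have total weight at most $me^{-l}\leq1$, and the remaining rounds have nonnegative expected regret. Hence
\[
\E_{\QQ_I}\sum_{t\in I}\Delta_q(a_t)\leq e(R(m)+1)\leq2eR(m),\quad\text{and so}\quad\sum_{t\in I}\QQ_I(a_t\in D)\leq\frac m{20}.
\]
For $t\in I$, we apply (\ref{eqn:change}) conditionally on the history before $s_I$ and then average:
\[
\PP(a_t\in D)\leq\QQ_I(a_t\in D)+0.1+200\,\E_{\PP}\sum_{r=s_I}^{\max I}H_{a_r}(p,q).
\]
Each round $r$ appears in the last sum for at most $m(l+1)$ values of $t$. Averaging over $t\in[T]$ therefore gives
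\[
\pi_m(D)\leq0.1+0.1+200m(l+1)h\leq0.3.
\]
By Markov's inequality, the decisions with $H_a(p,q)>2h$ have mass at most $1/2$ under $\pi_m$. So some $a\notin D$ has $H_a(p,q)\leq2h$. For this decision, (\ref{eqn:observed}) gives
\[
\Gamma(p,q)\leq\Delta_q(a)+2\sqrt h\leq(40e+2)R(m)/m.
\]
Lemma~\ref{lem:average}, applied to $R'\geq R$, now yields $\UU(R')=O(\log^2T)$.

\subsection{Proof of Theorem~\ref{thm:counter}}
For an integer $M\geq4$, let $T=M^{10}$, $k=M^5$, $\varepsilon=M^{-3}$ and $\gamma=M^{-4}$. The outcomes are $0,\star,1,\ldots,k$. The decisions are $\rest,\probe,u_1,\ldots,u_k$, with losses
\[
\ell(\rest,z)=\varepsilon,\qquad\ell(\probe,z)=\varepsilon+M^{-2}\,\ind[z=\star],\qquad\ell(u_i,z)=\ind[z\neq i].
\]
The signal has two parts, which are independent given $z$. The first is an alarm. Under every decision, it rings with probability $M^{-6}$ if $z=\star$ and never otherwise. The second part is blank under $\rest$ and equals the loss under $u_i$. Under $\probe$, it equals $z$ with probability $M^{-8}$ and is blank otherwise. The profiles are
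\[
R_1(n)=\sqrt n+\min\{\varepsilon n,M^6\},\qquad R_2(n)=M^5+\gamma n.
\]
Both are at least $\gamma n$, and both equal $M^5+M^6$ at $n=T$.

\paragraph{The profile $R_1$.} Fix $p$. Let $i_0$ maximize $p(i)$ over $i\in[k]$, and let $a^*\in\{\rest,u_{i_0}\}$ be optimal for $p$. Put $g=\max\{\gamma,\Delta_p(u_{i_0})\}$. Let $\pi$ give mass $\gamma/(4g)$ to $u_{i_0}$, as in inverse gap weighting \citep{AL99}, and mass $\gamma/(4k)$ to every other $u_i$. The remaining mass, which is at least $1/2$, is added to $a^*$. Then $\Delta_p(\pi)\leq\gamma$.

Fix $q$, and write $h=H_\pi(p,q)$ and $\Gamma=\Gamma(p,q)\leq\varepsilon$. Every decision in the support of $\pi$ has an observed loss, so (\ref{eqn:observed}) applies and gives
\begin{equation}\label{eqn:c1}
\Delta_q(\pi)\leq\gamma+\sqrt{2h}+\Gamma.
\end{equation}
If $\Gamma>0$, the optimal decision for $q$ is some $u_i$ with $q(i)>1-\varepsilon$. There are two cases.
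\begin{itemize}
\item If $i=i_0$, then $\Gamma=\ell(u_i,p)-\ell(u_i,q)-\Delta_p(u_i)\leq\sqrt{8gh/\gamma}-\Delta_p(u_i)\leq\gamma+2M^4h$.
\item If $i\neq i_0$, then $p(i)\leq1/2$ and $q(i)\geq63/64$, so $H_{u_i}(p,q)\geq1/10$. Hence $h\geq\gamma/(40k)$ and $\Gamma\leq\varepsilon\leq40M^6h$.
\end{itemize}
Thus $\Gamma\leq\min\{\varepsilon,\gamma+40M^6h\}\leq40R_1(n)(1/n+h)$ for all $n$. With (\ref{eqn:amgm}) and (\ref{eqn:c1}), this proves $\UU(R_1)=O(1)$.

\paragraph{The profile $R_2$.} If $a^*=\rest$ and $p(\star)\leq M^{-2}$, we obtain $\pi'$ from $\pi$ by moving the mass of $\rest$ to $\probe$. Otherwise we let $\pi'=\pi$. Then $h'=H_{\pi'}(p,q)\geq h$, and the alarm gives
\begin{equation}\label{eqn:alarm}
h'\geq\tfrac12M^{-6}\big(\sqrt{p(\star)}-\sqrt{q(\star)}\big)^2.
\end{equation}
In the case $i\neq i_0$ above, we now have $h'\geq M^{-8}/20$, for the following reasons.
\begin{itemize}
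\item If $a^*=u_{i_0}$, then $p(i_0)\geq1-\varepsilon$ and $q(i_0)<\varepsilon$, so $h'\geq1/20$.
\item If $p(\star)>M^{-2}$, the bound follows from (\ref{eqn:alarm}) and $q(\star)<\varepsilon\leq M^{-2}/4$.
\item Otherwise, $\pi'(\probe)\geq1/2$ and $H_{\probe}(p,q)\geq M^{-8}/10$.
\end{itemize}
So $\Gamma\leq\gamma+20M^5h'$ in all cases. If $\pi'\neq\pi$, then by (\ref{eqn:alarm}) probing adds a loss of at most
\[
M^{-2}q(\star)\leq M^{-2}\big(2p(\star)+4M^6h'\big)\leq2\gamma+4M^4h'.
\]
Together with (\ref{eqn:c1}), this gives $\Delta_q(\pi')\leq4\gamma+\sqrt{2h'}+24M^5h'$. Hence $\UU(R_2)=O(1)$.

\paragraph{The minimum.} Let $R=\min\{R_1,R_2\}$ and $U=\max\{1,\UU(R)\}$. Let $p$ be the point mass at $0$, and let $\pi$ attain the minimum in (\ref{eqn:U}). We use three windows.
\begin{itemize}
\item Take $q=p$ and $n=T$. Then $(1-\varepsilon)\sum_i\pi(u_i)\leq2U\gamma$. So the least likely $u_i$ has $\pi(u_i)\leq\min\{3UM^{-9},1/2\}$.
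\item Take the point mass at $\star$ as $q$, and $n=M^6$. Here $R(n)\leq2M^3$ and $H_\pi(p,q)\leq2M^{-6}$. Hence $M^{-2}\pi(\probe)\leq6UM^{-3}$, that is, $\pi(\probe)\leq6U/M$.
\item Take the point mass at the above $i$ as $q$, and $n=M^9$. Here $R(n)\leq2M^5$, $\Delta_q(\pi)\geq\varepsilon/2$, and $H_\pi(p,q)=\pi(u_i)+M^{-8}\pi(\probe)\leq9UM^{-9}$.
\end{itemize}
The last choice yields $M^{-3}/2\leq20U^2M^{-4}$. Hence $U\geq\sqrt{M/40}$, which proves the theorem for all $M>40$.

\subsection{Proof of Theorem~\ref{thm:static}}
The geometric mean of the two terms in (\ref{eqn:static}), with weights $1-\alpha$ and $\alpha$, is $An^\alpha$. So $R(n)\geq An^\alpha\geq\sqrt n$. Both terms are powers of $n$ with exponents in $[0,1]$, and therefore $R$ is a profile.

We apply Lemma~\ref{lem:average} with $B=2000$ and $C=22$. Fix $p$, an optimal decision $a^*$ for $p$, and $m\in\MS$. Let $x=\min\{m,(\gamma m/A)^{1/\alpha}\}$, which satisfies $Ax^{\alpha-1}\leq R(m)/m$. If $x<1$, then $R(m)/m\geq1\geq\Gamma(p,q)$ for all $q$, and we let $\pi_m$ be the point mass at $a^*$.

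Otherwise, let $k=\lfloor x\rfloor\geq x/2$. Let $\bar\pi$ be the average distribution of the decisions of the $k$-round learner on i.i.d.\ outcomes from $p$. Let $\pi_m$ sample from $\bar\pi$ with probability $k/m$ and play $a^*$ otherwise. Then $\Delta_p(\pi_m)\leq Ak^\alpha/m\leq\gamma$.

Suppose that $H_{\pi_m}(p,q)\leq1/(2000m)$, so that $h=H_{\bar\pi}(p,q)\leq1/(2000k)$. On outcomes from $q$, the learner plays in $D=\{a:\Delta_q(a)>10Ak^{\alpha-1}\}$ in an expected fraction of at most $0.1$ of the rounds. By (\ref{eqn:change}), $\bar\pi(D)\leq0.1+0.1+200kh\leq0.3$. As in the proof of Theorem~\ref{thm:agg}, some $a\notin D$ has $H_a(p,q)\leq2h$. Then (\ref{eqn:observed}) gives
\[
\Gamma(p,q)\leq10Ak^{\alpha-1}+2\sqrt h\leq11Ak^{\alpha-1}\leq22R(m)/m,
\]
as Lemma~\ref{lem:average} requires.

\subsection{Proof of Corollary~\ref{cor:bandit}}
Let $\alpha=1/(1+\kappa)$. Both function classes are closed under mixtures, so i.i.d.\ outcomes define a stochastic bandit whose mean loss lies in the same class. For fixed $d$, the expected regret of such a bandit over $k$ rounds can be made $\widetilde O(k^{(d+1)/(d+2)})$ in the Lipschitz case \citep{KSU08} and $\widetilde O(\sqrt k)$ in the convex case \citep{AFHKR13}. Theorems~\ref{thm:static} and~\ref{thm:upper}, together with the trivial bound $\DReg(t,1-1/n)\leq n$, show that (\ref{eqn:bandit}) is attainable up to the stated factors.

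For the converse, Theorems~\ref{thm:lower} and~\ref{thm:frontier}(a) reduce the task to showing that $R_\gamma(n)$ is at least a constant times $n\min\{1,(\gamma n)^{-\kappa}\}$. Constants may now depend on $d$, and we may assume $\gamma\leq1$. Bernoulli laws with means $x,y\in[1/4,3/4]$ have squared Hellinger distance at most $(x-y)^2$. Below, $p$ and $q$ are point masses, and $\pi$ is any design with $\Delta_p(\pi)\leq\gamma$.

In the convex case, let $p$ and $q$ correspond to $1/2+w_1/4$ and $1/2-w_1/4$. Then $\E_\pi[w_1]\leq4\gamma$, so $H_\pi(p,q)\leq\gamma$ and $\Delta_q(\pi)\geq1/4-\gamma$. Hence
\[
R_\gamma(n)\geq\gamma n+\frac{1/4-\gamma}{1/n+\gamma}\geq\frac18\min\{n,1/\gamma\}.
\]

In the Lipschitz case, put $\varepsilon=\frac1{16}\min\{1,(\gamma n)^{-\kappa}\}\geq T^{-2}$, and let $p$ correspond to $f_0(w)=1/2+\min\{\varepsilon,w_1\}$. Choose $k=\Omega(\varepsilon^{-d})$ grid points $c_i$ with first coordinate at least $3/4$ and pairwise distances at least $4\varepsilon$. Let $q_i$ correspond to $f_0(w)-\max\{0,2\varepsilon-\|w-c_i\|_\infty\}$. The regions where these functions differ from $f_0$ are disjoint, and their total mass under $\pi$ is at most $\gamma/\varepsilon$. So for some $i$,
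\[
H_\pi(p,q_i)\leq4\varepsilon^2\cdot\frac\gamma{\varepsilon k}=O(\gamma\varepsilon^{d+1})=O(1/n),\qquad\Delta_{q_i}(\pi)\geq\varepsilon-\gamma.
\]
If $\gamma\leq\varepsilon/2$, then $F_\gamma(n)=\Omega(\varepsilon n)$. Otherwise, $\gamma n\geq\varepsilon n/2$. In both cases $R_\gamma(n)=\Omega(\varepsilon n)$.

Finally, for $\gamma\in[1/T,1]$, the largest ratio of (\ref{eqn:bandit}) to $n^\alpha$ is of order $\gamma T^{1-\alpha}+\gamma^{-(1-\alpha)}$. The two terms come from $n=T$ and $n=1/\gamma$. For other values of $\gamma$, the ratio is at least $T^{1-\alpha}$. The minimum over $\gamma$ is of order $T^{(1-\alpha)^2/(2-\alpha)}$, which gives the two stated exponents.

\subsection{Proof of Lemma~\ref{lem:feasible}}
The set $\MK(\mu)$ is compact and convex. The term $\pi(a)^{3/2}v_j(a,\sigma)^{-1/2}$ is the perspective of a convex function, and on $\MK(\mu)$ it is at most $\sqrt T\pi(a)$. So each $\Psi_{j,z}$ is convex and continuous on $\MK(\mu)$. By compactness, it suffices to satisfy (\ref{eqn:psi}) for finitely many outcomes. By the minimax theorem, it then suffices to show the following: for every finitely supported distribution $\nu$ on $J\times\Z$, some $(\pi,v)\in\MK(\mu)$ has $\E_{(j,z)\sim\nu}\Psi_{j,z}(\pi,v)\leq0$.

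Let $q_j$ be the conditional law of $z$ given $j$, chosen arbitrarily if $j$ has probability zero. We form the reference law with the weights of the algorithm, $p=\sum_j\mu(j)q_j$. Let $\pi$ attain the minimum in (\ref{eqn:U}) for this $p$, and set
\[
v_j(a,\sigma)=\pi(a)\Big(\frac1T+\frac{q_j^a(\sigma)}{p^a(\sigma)}\Big),
\]
with $0/0=1$. Then $(\pi,v)\in\MK(\mu)$. For every $j=(u,m)$,
\[
\begin{split}
\E_{z\sim q_j}\Psi_{j,z}(\pi,v)&\leq\frac{\Delta_{q_j}(\pi)}{UR(m)}-\frac1m+\sum_a\pi(a)\sum_\sigma\sqrt{p^a(\sigma)q_j^a(\sigma)}-1\\
&=\frac{\Delta_{q_j}(\pi)}{UR(m)}-\frac1m-H_\pi(p,q_j)\leq0,
\end{split}
\]
where the last step uses $U\geq\UU(R)$. Averaging over $j$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:change}}
The affinity of two laws is one minus their squared Hellinger distance. We show by induction on the number of remaining rounds that, from any history and with remaining budget $b\in[0,1]$, the laws of the two truncated records have affinity at least $1-b$. With no rounds left, the affinity is $1$. Otherwise, the next decision $a$ has the same distribution under both laws, so it suffices to bound the affinity given $a$. If $H_a(p,q)>b$, the record stops and the affinity is $1$. If not, the induction hypothesis shows that the affinity is at least
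\[
\sum_\sigma\sqrt{p^a(\sigma)q^a(\sigma)}\,\big(1-b+H_a(p,q)\big)=\big(1-H_a(p,q)\big)\big(1-b+H_a(p,q)\big)\geq1-b.
\]
For $b=1/200$, the total variation distance is therefore at most $\sqrt{2b}=0.1$. This is the first claim.

For the second claim, let $G$ be the event that no truncation occurs. Then $E\cap G$ is determined by the truncated record, so $\PP(E)\leq\QQ(E)+0.1+\PP(G^c)$. Markov's inequality bounds $\PP(G^c)$ by the last term of (\ref{eqn:change}).

\subsection{Proof of Lemma~\ref{lem:average}}
Fix $p$, and let $\pi=\frac1N\sum_{m\in\MS}\pi_m$. Fix $q$ and $n$, and put $h=H_\pi(p,q)$ and $x=1/n+BNh$. We first show that $\Gamma(p,q)\leq2CR(n)x$. This is clear if $x>1$. Otherwise, choose $m\in\MS$ with $1/(2x)<m\leq1/x$. Then $m\leq n$ and $H_{\pi_m}(p,q)\leq Nh\leq1/(Bm)$, so $\Gamma(p,q)\leq CR(m)/m\leq2CR(n)x$. Combining this with (\ref{eqn:amgm}), (\ref{eqn:observed}) and $\gamma\leq R(n)/n$, we obtain
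\[
\Delta_q(\pi)\leq\gamma+\sqrt{2h}+\Gamma(p,q)\leq(2+2BCN)\,R(n)\,(1/n+h).
\]

\section{Conclusion}\label{sec:con}
We have characterized, for every feedback model and up to polylogarithmic factors, the regret profiles that can be attained for all discount factors at once. With observed losses or passive feedback, the only real conflict is between each window and the long run, so learners with a common long-run rate can always be aggregated. In general games, this principle fails by a polynomial factor. Two questions remain open. One is whether the aggregation in Theorem~\ref{thm:agg} can be performed efficiently, using only black-box access to the tuned learners. The other is which profiles are attainable in expectation when the loss is not observed.

\end{document}
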